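# The Length of the Bayes Point

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes point machine classifies with the direction of the centre of mass of version space and discards its length. We show that this length controls generalisation. Let $\mathbf c$ be the centre of mass under the standard Gaussian prior. For every kernel and every distribution with almost surely separable samples, the error of the Bayes point after $m$ examples is $O((\|\mathbf c\|^2+\ln(1/\delta))/m)$ with probability $1-\delta$. The proof rests on a geometrical theorem: $\|\mathbf c\|^2$ lies between one half and three times the statistical dimension of the cone generated by the signed examples. Up to a logarithm, $\|\mathbf c\|^2$ also equals the largest leave-one-out error count of the Gibbs classifier on a subsample. We apply these results to machines that fit noisy labels exactly, for inputs with a bounded density on $[0,1]^d$ and Bayes risk $R^*$. With an RBF kernel of any fixed width, the limiting error of the Bayes point is almost surely at most $e\,2^{d+1}R^*$. With a fixed Matérn kernel, its limiting expected error is $O(R^*\ln(1/R^*))$, with a constant depending on the kernel and the density bound.

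## 1. Introduction

The generalisation of a support vector machine can be explained by quantities that are visible after training. The margin and the number of support vectors both give error bounds without superfluous logarithms (Bousquet et al., 2020; Hanneke and Kontorovich, 2021). The Bayes point machine of Herbrich, Graepel and Campbell (2001) does not maximise the margin, and its kernel expansion is dense. Yet with hard boundaries it beat the hard margin support vector machine on most of their benchmarks, including noisy ones. Their paper ends by asking which property of a classifier in version space accounts for good generalisation.

The usual explanation is the volume of version space. McAllester (1999) bounds the error of a classifier drawn from the posterior by the logarithm of the inverse volume, divided by the sample size. Seeger (2002) and Herbrich, Graepel and Williamson (2004) develop this approach for kernel classifiers. Grünbaum's inequality transfers such bounds to the Bayes point at the price of a factor $e$ (Gilad-Bachrach et al., 2004; Bernstein et al., 2021). However, a single thin direction of version space can make these bounds arbitrarily large.

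In this paper we replace the volume by the squared length of the centre of mass before normalisation. A thin direction contributes at most one to this quantity. We prove that it bounds the generalisation error, and that it is equivalent, within universal constants, to the statistical dimension of Amelunxen et al. (2014). The latter is the expected number of support vectors in a quadratic programme with a random centre. The dense Bayes point therefore obeys a sparsity bound.

The bound remains informative when noisy labels are fitted exactly. The model result of this kind is that of Cover and Hart (1967) for the nearest neighbour rule. For kernel regression, Rakhlin and Zhai (2019) prove that Laplace interpolation is inconsistent in fixed dimension, and Mallinar et al. (2022) predict unbounded risk for RBF interpolation. Manoj and Srebro (2023) and Harel et al. (2024) bound the damage done by interpolation for shortest programs and for threshold networks. We obtain such bounds for the Bayes point with standard fixed kernels, assuming a bounded input density and nothing about the labels. We know of no earlier bounds of this form for the Bayes point.

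Section 2 contains the geometrical results and Section 3 the generalisation bound. Section 4 treats noisy labels, and Section 5 discusses limitations. The longer proofs are in Appendix A.

We write $\mathbf x=\phi(x)$ for the image of an input under a measurable feature map $\phi:\mathcal X\to\ell_2^N$, $N\le\infty$. The kernel is $k$ and the Gram matrix is $\mathbf G$. The symbols $\mathbf P$ and $\mathbf E$ denote probability and expectation.

## 2. A Geometrical Consideration of the Centre of Mass

Let $z=((x_1,y_1),\dots,(x_m,y_m))$ be a sample with labels $\pm1$. We call it *separable* if some $\mathbf w$ has $y_i\langle\mathbf x_i,\mathbf w\rangle>0$ for all $i$. Under the prior, the weight vector $\mathsf W$ has independent standard normal coordinates. If $N=\infty$, then $\langle\mathbf x,\mathsf W\rangle$ denotes the almost surely convergent series. The sample constrains only the component of $\mathsf W$ in its own span, so geometrical statements may be read in any finite-dimensional space containing that span.

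**Definition 1 (Bayes Point)** *The version space of $z$ is the cone $V(z):=\{\mathbf w: y_i\langle\mathbf x_i,\mathbf w\rangle\ge0\text{ for all }i\}$. For separable $z$ we put*
$$\operatorname{vol}(z):=\mathbf P(\mathsf W\in V(z)),\qquad \mathbf c(z):=\mathbf E[\mathsf W\mid \mathsf W\in V(z)].$$
*The posterior is the law of $\mathsf W$ given $\mathsf W\in V(z)$.*

The length and direction of a Gaussian vector are independent. Hence $\mathbf c/\|\mathbf c\|$ is the classifier of Herbrich et al. (2001), who use the uniform prior on the sphere. For the same reason, conditioning on a cone does not change $\mathbf E\|\mathsf W\|^2$. If $\Sigma$ is the posterior covariance, this gives
$$\|\mathbf c\|^2=\operatorname{tr}(\mathbf I-\Sigma)\le\operatorname{rank}\mathbf G. \tag{1}$$
Thus $\|\mathbf c\|^2$ is an exact form of the number of well-determined parameters of MacKay (1992).

### 2.1 The Statistical Dimension of a Sample

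**Definition 2 (Statistical Dimension)** *For any sample, let $\Delta(z):=\mathbf E\operatorname{dist}^2(\mathsf W,V(z))$. For a finite-dimensional subspace $U$, let $\Delta_U(z)$ be the same quantity after every $\mathbf x_i$ has been projected onto $U^\perp$.*

This is the statistical dimension of the cone generated by the $y_i\mathbf x_i$. The point of $V(z)$ nearest to $\mathsf W$ has the form $\mathsf W+\sum_i\alpha_iy_i\mathbf x_i$ with $\alpha_i\ge0$. For linearly independent $\mathbf x_i$, the expected number of non-zero $\alpha_i$ is $\Delta(z)$ (Amelunxen et al., 2014). We need three elementary properties. The third appears in Amelunxen et al. (2020).

**Lemma 3 (Properties of the Statistical Dimension)**

*(a) Deleting examples does not increase $\Delta$ or $\Delta_U$.*

*(b) If a unit vector $\mathbf u$ has $y_i\langle\mathbf x_i,\mathbf u\rangle\ge\gamma\|\mathbf x_i\|$ for all $i$, with $\gamma>0$, then $\Delta(z)\le2\gamma^{-2}\ln(em)$.*

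*(c) If two kernels give Gram matrices with $\mathbf G\preceq a\tilde{\mathbf G}$ and $\tilde{\mathbf G}\preceq\tilde a\mathbf G$, then $\Delta\le a\tilde a\,\tilde\Delta$.*

**Proof** Deleting examples enlarges the cone, which proves (a).

For (b), let $M$ be the maximum of $0$ and the numbers $-y_i\langle\mathbf x_i,\mathsf W\rangle/\|\mathbf x_i\|$ with $\mathbf x_i\neq0$. Then $\mathsf W+M\mathbf u/\gamma\in V(z)$, and $\mathbf EM^2\le\int_0^\infty\min(1,me^{-t/2})\,dt=2\ln(em)$.

For (c), put $\xi=(\langle\mathbf x_i,\mathsf W\rangle)_i$. By cone duality the distance from $\mathsf W$ to $V(z)$ is
$$h(\xi):=\sup\{-\alpha'\xi:\ y_i\alpha_i\ge0,\ \alpha'\mathbf G\alpha\le1\}.$$
Define $\tilde h$ and $\tilde\xi$ likewise. Then $h\le\sqrt{\tilde a}\,\tilde h$. Moreover, $\sqrt a\,\tilde\xi$ is distributed as $\xi$ plus an independent centred Gaussian vector. Jensen's inequality gives $\mathbf E\tilde h(\xi)^2\le a\,\mathbf E\tilde h(\tilde\xi)^2$. ■

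None of these properties is evident for the centre of mass. Our first main result transfers all three to its length.

**Theorem 4 (Length of the Bayes Point)** *Every separable sample satisfies*
$$\tfrac12\Delta(z)\le\|\mathbf c(z)\|^2\le3\Delta(z).$$
*More generally, for every subspace $U$ of finite dimension $r$,*
$$\|\mathbf c(z)\|^2\le r+\sqrt{2r\Delta_U(z)}+3\Delta_U(z). \tag{2}$$

The proof, by optimal transport, is in Appendix A.1. The statement is deterministic, so $U$ may depend on the sample.

### 2.2 Leave-One-Out Errors

Let $z^{-i}$ be the sample without its $i$-th example. The *Gibbs classifier* is a weight vector drawn from the posterior.

**Definition 5 (Leave-One-Out Count)** *For separable $z$, let*
$$\Lambda(z):=\sum_{i=1}^m\Big(1-\frac{\operatorname{vol}(z)}{\operatorname{vol}(z^{-i})}\Big),\qquad \Lambda^*(z):=\max_{z'\subseteq z}\Lambda(z').$$

The $i$-th summand is the probability that the Gibbs classifier trained on $z^{-i}$ errs on the $i$-th example. Opper and Winther (2000) estimate leave-one-out errors by treating the output at the omitted example as Gaussian. Log-concavity of that output suffices for an exact inequality, proved in Appendix A.2.

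**Lemma 6 (Leave-One-Out Bound)** *For separable $z$,*
$$\Lambda(z)\le2\|\mathbf c(z)\|^2,\qquad \#\{i:y_i\langle\mathbf x_i,\mathbf c(z^{-i})\rangle\le0\}\le(e-1)^2\|\mathbf c(z)\|^2.$$

By Theorem 4, a single Bayes point controls all subsamples at once. The converse holds up to a logarithm.

**Theorem 7 (Length and Leave-One-Out Count)** *For a non-empty separable sample and $\kappa:=\lceil\Lambda^*(z)\rceil$,*
$$\Lambda^*(z)\le6\Delta(z)\le12\|\mathbf c(z)\|^2,\qquad \|\mathbf c(z)\|^2\le6\kappa\ln(em/\kappa).$$

**Proof** For $z'\subseteq z$, Lemma 6, Theorem 4 and Lemma 3(a) give
$$\Lambda(z')\le2\|\mathbf c(z')\|^2\le6\Delta(z')\le6\Delta(z)\le12\|\mathbf c(z)\|^2.$$

For the converse, note that $1\le\kappa\le m$. In a subsample of size $j>\kappa$, some summand of $\Lambda$ is at most $\kappa/j$. Deleting that example multiplies the volume by at most $j/(j-\kappa)$. Repeating this step, we reach a subsample $z'$ of size $\kappa$ with $\operatorname{vol}(z')\le\binom m\kappa\operatorname{vol}(z)$. By (1), $\|\mathbf c(z')\|^2\le\kappa$.

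Put $\mathbf v=\mathbf c(z)-\mathbf c(z')$. The posterior of $z'$ is a 1-Lipschitz image of the prior (Appendix A.1). Jensen's inequality and Gaussian concentration therefore give
$$e^{\|\mathbf v\|^2}\le\mathbf E\big[e^{\langle\mathbf v,\mathsf W-\mathbf c(z')\rangle}\mid V(z)\big]\le\binom m\kappa\mathbf E\big[e^{\langle\mathbf v,\mathsf W-\mathbf c(z')\rangle}\mid V(z')\big]\le\binom m\kappa e^{\|\mathbf v\|^2/2}.$$
Hence $\|\mathbf v\|^2\le2\kappa\ln(em/\kappa)$. The triangle inequality and $(1+\sqrt2)^2<6$ finish the proof. ■

## 3. Bounding the Generalisation Error

Now let $z=z_m$ consist of the first $m$ terms of an iid sequence with law $\mathbf P_{\mathsf{XY}}$. Counting ties as errors, put $R[\mathbf w]:=\mathbf P(\mathsf Y\langle\phi(\mathsf X),\mathbf w\rangle\le0)$. Let $R_{\rm G}(z)$ be the posterior mean of $R[\mathsf W]$.

**Theorem 8 (Generalisation Error of the Bayes Point)** *Suppose that samples of every size are almost surely separable, and let $\delta\in(0,1)$.*

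*(a) For each integer $0\le n<m$, with probability at least $1-\delta$,*
$$R_{\rm G}(z)\le\frac{\Lambda^*(z)}{n+1}+\frac{\ln(1/\delta)}{m-n}.$$

*(b) We always have $R[\mathbf c(z)]\le eR_{\rm G}(z)$. With probability at least $1-\delta$,*
$$R[\mathbf c(z)]\le e\cdot\frac{24\|\mathbf c(z)\|^2+2\ln(1/\delta)}{m}. \tag{3}$$

*(c) In expectation,*
$$\mathbf ER[\mathbf c(z_m)]\le\frac{(e-1)^2\,\mathbf E\|\mathbf c(z_{m+1})\|^2}{m+1}.$$

The proof of (a) uses the posterior of a subsample as a prior, an idea found in Ambroladze et al. (2007). We average over all subsamples of size $n$.

**Proof** (a) Put $\theta(z)=\max(0,1-\Lambda^*(z)/(n+1))$. Every subsample $z'$ of size $j>n$ satisfies
$$\frac1j\sum_{i=1}^j\frac1{\operatorname{vol}(z'^{-i})}=\frac{1-\Lambda(z')/j}{\operatorname{vol}(z')}\ge\frac{\theta(z)}{\operatorname{vol}(z')}.$$
Iterating from $j=m$ down to $j=n+1$ yields
$$\frac{\theta(z)^{m-n}}{\operatorname{vol}(z)}\le\binom mn^{-1}\sum_{|z'|=n}\frac1{\operatorname{vol}(z')}. \tag{4}$$

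By Fubini's theorem, the posterior almost surely gives no mass to $\{R=1\}$. Define
$$M(z):=\mathbf E\Big[\Big(\frac{\theta(z)}{1-R[\mathsf W]}\Big)^{m-n}\ \Big|\ \mathsf W\in V(z)\Big].$$
Write $M(z)$ as an integral under the prior, insert (4), and take the expectation over $z$. In the term belonging to $z'$, the other $m-n$ examples are all classified correctly by $\mathsf W$ with probability $(1-R[\mathsf W])^{m-n}$. This cancels the denominator. What remains is at most $\mathbf E[\mathbf P(\mathsf W\in V(z')\mid z')/\operatorname{vol}(z')]=1$.

Thus $\mathbf EM\le1$, and $M(z)\le1/\delta$ with probability at least $1-\delta$. On this event Jensen's inequality gives $1-R_{\rm G}\ge\theta\,\delta^{1/(m-n)}$. Therefore $R_{\rm G}\le(1-\theta)+\ln(1/\delta)/(m-n)$.

(b) Under the posterior, $y\langle\mathbf x,\mathsf W\rangle$ is log-concave with mean $y\langle\mathbf x,\mathbf c\rangle$. A log-concave variable is at most its mean with probability at least $1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007). Hence $R[\mathbf c]\le eR_{\rm G}$. Now use Theorem 7 and part (a) with $n=\lfloor m/2\rfloor$.

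(c) This follows from Lemma 6 by exchangeability. ■

### 3.1 Comparison with Volume and Margin

Jensen's inequality gives $e^{\|\mathbf c\|^2}\le e^{\|\mathbf c\|^2/2}/\operatorname{vol}(z)$, as in the proof of Theorem 7. Combining this with (1), Theorem 4 and Lemma 3(b), we obtain
$$\|\mathbf c(z)\|^2\le\min\Big\{2\ln\frac1{\operatorname{vol}(z)},\ \operatorname{rank}\mathbf G,\ \frac{6\ln(em)}{\gamma^2}\Big\},$$
where $\gamma$ is the normalised margin. Up to constants, (3) is therefore never worse than the volume bound. By (2), we may also project out any $r$ directions chosen after seeing the data, pay $O(r)$, and use the margin of the projected sample.

The bound does not extend to every consistent classifier. In particular it fails for the hard margin support vector machine, taken without a bias term as in Herbrich et al. (2001).

**Proposition 9 (Separation from the Support Vector Machine)** *There is a continuous kernel on a compact subset of $\mathbb R$ with the following property. For every $\eta\in(0,1)$ there is a noise-free distribution for which $\mathbf ER[\mathbf c(z_m)]=O(\ln m/m)$, whereas $\liminf_m\mathbf ER[\mathbf w_{\rm SVM}]\ge1-\eta$.*

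The construction is in Appendix A.3.

### 3.2 Extension to Soft Boundaries

The soft boundary machine replaces $\mathbf G$ by $\mathbf G+\lambda\mathbf I$ with $\lambda>0$. This gives each example a private coordinate of length $\sqrt\lambda$. Every sample becomes separable, and Section 2 applies to the augmented vectors.

Integrating out the private coordinates turns the indicator of correct classification into $\Phi(y\langle\mathbf x,\mathsf W\rangle/\sqrt\lambda)$, where $\Phi$ is the normal distribution function. The proof of Theorem 8(a) then applies with $1-\mathbf E_{\mathsf{XY}}\Phi(\mathsf Y\langle\phi(\mathsf X),\mathsf W\rangle/\sqrt\lambda)$ in place of $R[\mathsf W]$. Adding independent Gaussian noise to a test output preserves its mean and its log-concavity. Hence (3) and Theorem 8(c) hold for soft boundaries under *every* distribution, with $\|\mathbf c\|$ measured in the augmented space.

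## 4. Hard Boundaries and Noisy Labels

In this section $\lambda=0$, and $\mathbf P_{\mathsf X}$ has a density bounded by $b$ on $[0,1]^d$. The conditional law of the labels is arbitrary, and $R^*$ is the smallest error of a measurable classifier. The kernels below separate any labelling of distinct points, so every noisy label is fitted.

### 4.1 RBF Kernels

**Theorem 10 (RBF Kernels)** *Let $k(x,\tilde x)=\exp(-\|x-\tilde x\|^2/2\sigma^2)$ with fixed $\sigma>0$, and let $\mathbf P_{\mathsf X}$ have a bounded density on $[0,1]^d$. Then, almost surely,*
$$\limsup_{m\to\infty}R_{\rm G}(z_m)\le2^{d+1}R^*,\qquad\limsup_{m\to\infty}R[\mathbf c(z_m)]\le e\,2^{d+1}R^*.$$

The proof is in Appendix A.4. The constants do not depend on the kernel width, the density or the decision boundary. In particular, the machine learns every measurable noise-free target under such an input distribution.

The volume bound cannot give an estimate linear in $R^*$. For fixed inputs, $\operatorname{vol}(z)$ is a probability distribution over labellings. If labels are flipped independently with probability $R^*$, the entropy inequality forces $\mathbf E\ln(1/\operatorname{vol}(z))\ge mR^*\ln(1/R^*)$.

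### 4.2 Sobolev Kernels

We call $k$ a *Sobolev kernel* if its reproducing kernel Hilbert space is $H^s([0,1]^d)$, $s>d/2$, with an equivalent norm. Matérn kernels, including the Laplace kernel, are examples.

Call a closed dyadic subcube of side $2^{-j}$ *mixed* if it contains a training input that has an oppositely labelled input within sup-distance $2^{-j}$. Let $J(z)$ be the number of mixed cubes over all levels $j\ge0$.

**Theorem 11 (Sobolev Kernels)** *For every Sobolev kernel there is a constant $C$ such that $\|\mathbf c(z)\|^2\le C(1+J(z))$ for all separable samples. If $\mathbf P_{\mathsf X}$ has a density bounded by $b$ on $[0,1]^d$, then*
$$\limsup_{m\to\infty}\mathbf ER[\mathbf c(z_m)]\le CR^*\ln(eb/R^*),$$
*where the right side is zero if $R^*=0$.*

The proof is in Appendix A.5. The first inequality compares the Bayes point with a dyadic decision tree that is refined only where the classes meet (compare Scott and Nowak, 2006).

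## 5. Discussion and Conclusion

For the Bayes point, we have given an answer to the question of Herbrich et al. (2001): it generalises well whenever its squared length before normalisation is small compared with the sample size. This quantity counts well-determined parameters. It is equivalent to the statistical dimension of the sample, and it determines the largest leave-one-out count over subsamples up to a logarithm.

The results have three limitations. First, the converse in Theorem 7 concerns leave-one-out counts, and (3) need not be tight for a given distribution. Second, the numerical constants have not been optimised. Third, the results of Section 4 are asymptotic in fixed dimension. We do not know whether the factor $2^{d+1}$ in Theorem 10 can be replaced by a universal constant, or whether the logarithm in Theorem 11 is necessary.

## Appendix A. Proofs

### A.1 Proof of Theorem 4

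We work in a space of finite dimension $D$ containing $U$ and the sample. Let $g$ be a standard Gaussian vector with density $\varphi$, and write $V=V(z)$.

**The transport map.** We use the following theorem (Brenier, 1991; Caffarelli, 2000). If a probability measure has density $e^{-F}\varphi$ with $F$ convex, then it is the law of $T(g)$ for a 1-Lipschitz map $T$ that is the gradient of a convex function.

Apply this to densities proportional to $e^{-j\operatorname{dist}^2(\cdot,V)}\varphi$ and let $j\to\infty$. The maps have bounded means, so a subsequence converges locally uniformly by the Arzelà–Ascoli theorem. The limit $T$ has the same properties, takes values in $V$, and sends the prior to the posterior.

Its Jacobian $A$ exists almost everywhere, is symmetric, and satisfies $0\preceq A\preceq\mathbf I$. Put $\bar A=\mathbf EA$. We have $\mathbf ET=\mathbf c$ and $\mathbf E\|T\|^2=D$. Gaussian integration by parts gives $\mathbf E[Tg']=\bar A$. Consequently,
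$$\omega^2:=\mathbf E\|T-g\|^2=2\operatorname{tr}(\mathbf I-\bar A). \tag{5}$$

**The lower bound.** Since $T\in V$, we have $\Delta\le\omega^2$. The Gaussian Poincaré inequality gives
$$D-\|\mathbf c\|^2=\mathbf E\|T-\mathbf c\|^2\le\mathbf E\operatorname{tr}A^2\le\operatorname{tr}\bar A.$$
By (5), $\omega^2\le2\|\mathbf c\|^2$.

**A variational inequality.** Let $L=U^\perp$ and $\ell=D-r$, and let $P_L$ be the orthogonal projection onto $L$. Let $\Pi$ be the nearest point map onto the polyhedral cone $V\cap L$. It is the gradient of the convex function $\|\Pi\|^2/2$. Its Jacobian $P$ is almost everywhere an orthogonal projection onto a subspace of $L$. We claim that $A$ is almost everywhere invertible and that
$$\mathbf E\operatorname{tr}(A^{-1}P)\le\mathbf E\langle T,\Pi\rangle. \tag{6}$$

For $s\ge0$, the map $T_s=T+s\Pi$ is the Lipschitz gradient of a convex function. It takes values in $V$, because $V$ is a convex cone. Its fibres are convex, so it is injective on the set where it has an invertible Jacobian. The area formula gives
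$$\int\varphi(T_s(g))\det(A+sP)\,dg\le\operatorname{vol}(z).$$

The set where $A$ is singular or undefined has a null image under $T$. Since the posterior has a density, that set is itself null. Change of variables on its complement gives $\varphi(T(g))\det A=\operatorname{vol}(z)\varphi(g)$ almost everywhere. Substituting this into the last display, we obtain
$$\mathbf E\exp\Big(\ln\det(\mathbf I+sA^{-1/2}PA^{-1/2})-s\langle T,\Pi\rangle-\tfrac{s^2}2\|\Pi\|^2\Big)\le1.$$
Use $e^u\ge1+u$, divide by $s$, and let $s\downarrow0$. The logarithm is non-negative, so Fatou's lemma proves (6).

**The upper bound.** Put $\rho=\Pi(g)-P_Lg$. Then $\rho\perp\Pi(g)$ and $\mathbf E\|\rho\|^2=\Delta_U$. Together with integration by parts, this gives
$$\mathbf E\langle g,\rho\rangle=-\Delta_U,\qquad\mathbf E\operatorname{tr}P=\mathbf E\langle g,\Pi\rangle=\ell-\Delta_U.$$

Let $t=\operatorname{tr}((\mathbf I-\bar A)P_L)$. We have $A^{-1}\succeq2\mathbf I-A$, $\ \mathbf I-A\preceq\mathbf I$ and $P\preceq P_L$. Therefore
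$$\operatorname{tr}(A^{-1}P)\ge\operatorname{tr}P+\operatorname{tr}((\mathbf I-A)P_L)-(\ell-\operatorname{tr}P).$$
The left side of (6) is thus at least $\ell-2\Delta_U+t$. Its right side equals
$$\mathbf E\langle T,P_Lg\rangle+\mathbf E\langle T-g,\rho\rangle+\mathbf E\langle g,\rho\rangle\le\ell-t+\omega\sqrt{\Delta_U}-\Delta_U.$$
It follows that
$$2t\le\Delta_U+\omega\sqrt{\Delta_U}. \tag{7}$$
By (5) and (7), $\omega^2\le2r+2t\le2r+\Delta_U+\omega\sqrt{\Delta_U}$. Solving this quadratic inequality gives $\omega\le\sqrt{2r}+2\sqrt{\Delta_U}$.

Finally, take an orthonormal basis adapted to $U\oplus L$. By (1), $\|\mathbf c\|^2=\sum_j(1-\operatorname{Var}T_j)$. The coordinates in $U$ contribute at most $r$. For those in $L$, use
$$\operatorname{Var}T_j\ge\operatorname{Cov}(T_j,g_j)^2=\bar A_{jj}^2\ge2\bar A_{jj}-1.$$
Hence $\|\mathbf c\|^2\le r+2t$. Inequality (7) and the bound on $\omega$ prove (2). Taking $U=\{0\}$ gives $\|\mathbf c\|^2\le3\Delta$. ■

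### A.2 Proof of Lemma 6

For a facet $F$ of $V(z)$, let $\mathbf n_F$ be its inward unit normal and put $\sigma_F=\int_F\varphi/\operatorname{vol}(z)$. Since $\mathbf w\varphi(\mathbf w)=-\nabla\varphi(\mathbf w)$, the divergence theorem gives $\mathbf c=\sum_F\sigma_F\mathbf n_F$. Thus
$$\|\mathbf c\|^2=\sum_F\sigma_F\langle\mathbf n_F,\mathbf c\rangle, \tag{8}$$
and every term is non-negative.

An example with $V(z^{-i})=V(z)$ contributes to neither count in the lemma. Every other example determines a facet, and different such examples determine different facets. Fix one, and let $f$ be the density of $\langle\mathbf n_F,\mathsf W\rangle$ under the posterior of $z^{-i}$. It is log-concave by Prékopa's theorem on marginals, and $0$ is interior to its support. The corresponding term of (8) is
$$S=\frac{f(0)I}{M^2},\qquad M=\int_0^\infty f(t)\,dt,\quad I=\int_0^\infty tf(t)\,dt.$$
Let $p$ be the fraction of the mass of $f$ on the negative axis. It suffices to show that $S\ge p/2$, and that $S\ge(e-1)^{-2}$ if the mean of $f$ is non-positive.

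These assertions are unchanged if we rescale $t$ or multiply $f$ by a constant. We may therefore assume $f(0)=1$. By log-concavity, $f(t)\le e^{at}$ for some $a$. If $a\le0$, then $f\le1$ on the positive axis. Hence $I\ge M^2/2$ and $S\ge1/2$, which proves both assertions.

Otherwise rescale so that $a=1$. Then $p\le1/(1+M)$. For given $M$, the integral $I$ is smallest when $f=e^t$ on $[0,\ln(1+M)]$. Hence
$$I\ge H(M):=(1+M)\ln(1+M)-M=M^2\int_0^1\frac{1-u}{1+uM}\,du.$$
This gives $S\ge1/(2(1+M))\ge p/2$.

If the mean is non-positive, then $H(M)\le I\le\int_{-\infty}^0|t|e^t\,dt=1=H(e-1)$, so $M\le e-1$. Since $H(M)/M^2$ is decreasing, $S\ge(e-1)^{-2}$. ■

### A.3 Proof of Proposition 9

Let $\mathcal X=[-1,1]\cup[2,3]$. Put $a(x)=x$ on the first interval and $a(x)=-1$ on the second. We use the kernel whose functions are $f=w_0a+f_0+f_1$, with squared weight norm $w_0^2+\|f_0\|^2+\|f_1\|^2$, where:

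- $f_0$ is supported on $[-1,1]$ and belongs to the kernel $1+\frac1{36}e^{-(x-\tilde x)^2/2}$. It is $\|f_0\|/6$-Lipschitz, and the constant $1$ has norm at most $1$.
- $f_1$ is supported on $[2,3]$ and belongs to the kernel $e^{-|x-\tilde x|}$. The constant $1$ has squared norm $3/2$.

With probability $\eta$ let $\mathsf X=\pm\mathsf U^4$, with a fair sign and $\mathsf U$ uniform on $[0,1]$. Otherwise let $\mathsf X$ be uniform on $[2,3]$. The label is the sign of $\mathsf X$.

**The Bayes point.** Take $U=\operatorname{span}\phi(0)$. The weight vector $(w_0,f_0,f_1)=(1,0,2)$ lies in $U^\perp$ and has norm $\sqrt7$. Its signed output is $|x|$ on the first interval and $1$ on the second. The projected feature vectors have norms at most $\|\phi(x)-\phi(0)\|\le\sqrt2|x|$ and $\sqrt2$, respectively. Lemma 3(b) applies to them with $\gamma=1/\sqrt{14}$. By (2), $\|\mathbf c\|^2=O(\ln m)$, and Theorem 8(c) gives the first claim.

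**The support vector machine.** Let $x_-<0<x_+$ be the training inputs nearest to zero, and put $s=2/(x_+-x_-)$. With probability tending to one, both exist and $s\ge m^{7/2}$.

The choice $w_0=s$, $f_0=-s(x_++x_-)/2$, $f_1=1+s$ satisfies all constraints $y_if(x_i)\ge1$ and has norm at most $3s$. The optimal $f_0$ is therefore $s/2$-Lipschitz. Since $f(x_+)-f(x_-)\ge2$, the optimal $w_0$ is at least $s/2$.

Let $u$ be the minimum norm interpolant of the value $1$ at the training inputs in $[2,3]$. At distances $r_1,r_2$ from the two enclosing inputs,
$$1-u(x)=\frac{2\sinh(r_1/2)\sinh(r_2/2)}{\cosh((r_1+r_2)/2)}\ge\frac{r_1r_2}3.$$
The derivative of $u$ jumps downwards at every input, so all its kernel coefficients are positive. The optimality conditions then give $f_1=(1+w_0)u$. Thus $f=1-(1+w_0)(1-u)$ on $[2,3]$.

With probability tending to one, a test input in this interval is enclosed by training inputs and has $r_1,r_2\ge m^{-3/2}$. For large $m$ it is then misclassified. ■

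### A.4 Proof of Theorem 10

Fix $\varepsilon\in(0,1)$. Implied constants may depend on $\varepsilon$, $d$, $\sigma$ and the distribution, but not on $m$. We first separate the sample by a polynomial of low degree, using the squaring device familiar from neighbourly polytopes. We then apply (2).

The inequality of Brudnyi and Ganzburg (1973) states that a polynomial $q$ of degree at most $n$ satisfies $\sup_{[0,1]^d}|q|\le(4d/|E|)^n\sup_E|q|$ for every $E\subseteq[0,1]^d$ of positive measure. If $q$ has supremum norm one and $n\ge1$, it follows that
$$\mathbf P(|q(\mathsf X)|\le t^n)\le4dbt. \tag{9}$$

**Step 1: vanishing on a subset.** For $1\le\kappa\le m$, let $n_\kappa$ be the least $n$ with $\binom{n+d}d>\kappa$. Then $1\le n_\kappa\le(d!\,\kappa)^{1/d}$. For each index set $B$ of size $\kappa$, choose a polynomial $q_B$ of degree at most $n_\kappa$ and supremum norm one that vanishes at the inputs in $B$. We choose it measurably from those inputs alone. Put
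$$\varrho=\frac\kappa{em},\qquad a=1+\ln\frac1\varepsilon+\frac4\varepsilon,\qquad t_\kappa=\frac{\varrho^a}{4db}.$$

Call $i\notin B$ *exceptional* for $B$ if $|q_B(x_i)|\le t_\kappa^{n_\kappa}$. Let $j=\lfloor\varepsilon\kappa\rfloor+1$. By independence, (9) and $\varrho\le1/e$, the probability of at least $j$ exceptional indices is at most
$$\binom mj\varrho^{aj}\le(\varrho^{a-1}/\varepsilon)^j\le\varrho^{4\kappa}.$$
There are at most $\varrho^{-\kappa}$ sets of size $\kappa$, and $\sum_{\kappa=1}^m(\kappa/em)^{3\kappa}\le m^{-2}$. By the Borel–Cantelli lemma, almost surely for all large $m$, every non-empty $B$ has at most $\varepsilon|B|$ exceptional indices. We assume this from now on.

**Step 2: changing signs on a subset.** Given $B$, put $\tau_0=t_\kappa^{2n_\kappa}$. By the pigeonhole principle, some $\tau\in(0,\tau_0)$ is at distance at least $\tau_0/2m$ from all the values $q_B(x_i)^2$. The polynomial $q_B^2-\tau$ has supremum norm at most one. On the sample, it is negative exactly on $B\cup B'$, where $B'$ is disjoint from $B$ and $|B'|\le\varepsilon|B|$.

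Repeat the construction with $B'$, and continue until the set is empty. This takes $O(\ln m)$ rounds. Let $p_B$ be the product of the resulting polynomials, with $p_\emptyset=1$. Each intermediate set is counted in two consecutive factors, so on the sample $p_B$ is negative exactly on $B$. Its supremum norm is at most one, and
$$\deg p_B\le\frac{2(d!\,|B|)^{1/d}}{1-\varepsilon^{1/d}}.$$
Moreover, $n_\kappa\ln(1/t_\kappa)=O(m^{1/d}(\kappa/m)^{1/2d})$, and the set sizes decrease geometrically. Summing over the rounds gives, uniformly in $B$,
$$\min_i|p_B(x_i)|\ge\exp\big(-O(m^{1/d}+\ln^2m)\big)=e^{-O(m^{1/d})}.$$

**Step 3: separating the sample.** Polynomials are dense in $L^1(\mathbf P_{\mathsf X})$. Approximating an optimal classifier, we find a fixed polynomial $h$ with $\mathbf P(\mathsf Yh(\mathsf X)<1/2)\le R^*+\varepsilon$.

Choose $\tau\in(0,1/2)$ at distance at least $1/(4m+4)$ from all $h(x_i)$. Let $B$ be the set of examples misclassified by $h-\tau$. Each of them has $y_ih(x_i)<1/2$. By the strong law, $|B|\le(R^*+2\varepsilon)m$ for all large $m$.

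The polynomial $f=(h-\tau)p_B$ has supremum norm $O(1)$ and degree at most
$$\nu:=\Big\lceil\frac{2(d!\,(R^*+2\varepsilon)m)^{1/d}}{1-\varepsilon^{1/d}}\Big\rceil+\deg h.$$
Since $\nu$ is of order $m^{1/d}$, we have $y_if(x_i)\ge e^{-O(\nu)}$ for every $i$.

**Step 4: passing to feature space.** The RBF kernel has the features
$$\phi_\alpha(x)=e^{-\|x\|^2/2\sigma^2}\frac{x^\alpha}{\sigma^{|\alpha|}\sqrt{\alpha!}},\qquad\alpha\in\mathbb N_0^d.$$
The monomial coefficients $f_\alpha$ of $f$ have size at most $e^{O(\nu)}$, by Bernstein's growth inequality in each variable and Cauchy's estimate. Normalising the vector $(f_\alpha\sigma^{|\alpha|}\sqrt{\alpha!})_\alpha$ therefore gives a unit vector $\mathbf u$ with
$$y_i\langle\mathbf x_i,\mathbf u\rangle\ge e^{-O(\nu)}\nu^{-\nu/2}. \tag{10}$$

Put $\nu'=\lceil(1+\varepsilon)\nu\rceil$. The component of $\mathbf x_i$ in degrees above $\nu'$ has squared norm at most
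$$\sum_{j>\nu'}\frac{(d/\sigma^2)^j}{j!}\le e^{O(\nu)}\nu^{-(1+\varepsilon)\nu}.$$
For large $m$, its norm is smaller than the right side of (10).

Let $U$ be the orthogonal complement of $\mathbf u$ within the coordinates of degree at most $\nu'$. After projection onto $U^\perp$, the sample has normalised margin at least $1/\sqrt2$ in direction $\mathbf u$. By Lemma 3, $\Delta_U(z')\le4\ln(em)$ for every subsample $z'$. Lemma 6 and (2) give $\Lambda^*(z)\le2\binom{\nu'+d}d+o(m)$. Hence, almost surely,
$$\limsup_m\frac{\Lambda^*(z_m)}m\le2^{d+1}(R^*+2\varepsilon)\Big(\frac{1+\varepsilon}{1-\varepsilon^{1/d}}\Big)^d.$$

Let $\varepsilon\to0$ along a sequence. Apply Theorem 8(a) with $n=m-\lceil\sqrt m\rceil$ and $\delta=m^{-2}$. The Borel–Cantelli lemma proves the claim for $R_{\rm G}$, and Theorem 8(b) proves it for $R[\mathbf c]$. ■

### A.5 Proof of Theorem 11

Fix an integer $q>s+1$ and put $a=s-d/2>0$. Let $\beta$ be the tensor product B-spline of order $q$, supported on $[0,q]^d$. At each level $j\ge0$, the splines $\beta_{jl}(x)=\beta(2^jx-l)$, $l\in\mathbb Z^d$, are non-negative and sum to one. We retain those that do not vanish identically on the unit cube.

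We use the spline characterisation of Sobolev spaces (DeVore and Popov, 1988; Oswald, 1994). It states that $H^s([0,1]^d)$ consists of the sums $\sum_{j,l}w_{jl}2^{-ja}\beta_{jl}$ with $\mathbf w\in\ell_2$, and that the least possible $\|\mathbf w\|$ is an equivalent norm.

The form $\alpha'\mathbf G\alpha$ is the squared norm of the functional $f\mapsto\sum_i\alpha_if(x_i)$. Equivalent norms therefore give comparable Gram matrices, uniformly over samples. By Lemma 3(c) and Theorem 4, it suffices to prove $\Delta\le C(1+J)$ for the features $2^{-ja}\beta_{jl}$. Below, $C$ denotes constants depending only on the kernel.

**Moving a random vector into version space.** Let $\rho_i\in(0,\infty]$ be the sup-distance from $x_i$ to the nearest oppositely labelled input. Let $j_i$ be the least $j\ge0$ with $q2^{-j}\le\rho_i$.

Call $(j,l)$ *touched* if $\beta_{jl}(x_i)>0$ and $j\le j_i$ for some $i$. Call it *terminal* if this holds with $j=j_i$. All training inputs at which a terminal spline is positive have the same label, which we denote by $y_{jl}$. Define
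$$\xi_{jl}:=\sum_{j'>j}2^{-(j'-j)a}\max\{|\mathsf W_{j'l'}|:\ \operatorname{supp}\beta_{j'l'}\cap\operatorname{supp}\beta_{jl}\neq\emptyset\}.$$
Each maximum involves at most $C2^{(j'-j)d}$ normal variables, so its second moment is at most $C(j'-j)$. Minkowski's inequality gives $\mathbf E\xi_{jl}^2\le C$.

Replace each terminal coordinate of $\mathsf W$ by $y_{jl}\xi_{jl}$ and every other touched coordinate by zero. Consider the output at $x_i$, and let $\xi$ be the least $\xi_{j_il}$ with $\beta_{j_il}(x_i)>0$.

- Unchanged coordinates contribute only at levels above $j_i$, and their total is at most $2^{-j_ia}\xi$ in absolute value.
- Every terminal coordinate that contributes has sign $y_i$. Those at level $j_i$ together contribute at least $2^{-j_ia}\xi$ in absolute value.

The modified vector therefore lies in $V(z)$. Hence $\Delta(z)$ is at most $C$ times the number of touched coordinates.

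To count these, fix an integer $v$ with $2^v\ge2q$. A spline touched at level $j\ge v$ is positive at some $x_i$ with $\rho_i<2q2^{-j}\le2^{-(j-v)}$. This input lies in a mixed cube of level $j-v$. Each such cube meets at most $C$ splines of level $j$, and the levels below $v$ contain at most $C$ splines. This proves $\Delta\le C(1+J)$.

**Counting mixed cubes.** Fix $\eta\in(R^*,1)$. Choose a classifier $h$ with error at most $\eta$ that is constant on the cubes of a fixed dyadic grid. A cube is mixed because of an oppositely labelled pair. Either $h$ misclassifies a member of the pair, or the two members lie in different cells of the grid.

A cube of the first kind at level $j$ lies within $2^{-j}$ of a misclassified input that has another input within $2^{-j}$. The expected number of such cubes is at most
$$C\min\{2^{jd},\ \eta m,\ \eta m\cdot bm2^{-jd}\}.$$
The levels with $2^{jd}\le\eta m$ or $2^{jd}>bm$ contribute geometric series with total $C\eta m$. There are at most $C\ln(eb/\eta)$ other levels. The sum is thus at most $C\eta m\ln(eb/\eta)$.

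A cube of the second kind lies within $2^{-j}$ of a face of the fixed grid. There are $O(2^{j(d-1)})$ such cubes, each occupied with probability at most $\min(1,bm2^{-jd})$. Their expected total is $O(m^{1-1/d}+\ln m)=o(m)$.

Therefore $\limsup_m\mathbf EJ(z_m)/m\le C\eta\ln(eb/\eta)$. Apply Theorem 8(c) and let $\eta\downarrow R^*$. ■

## References

A. Ambroladze, E. Parrado-Hernández, and J. Shawe-Taylor. Tighter PAC-Bayes bounds. *NIPS 19*, 2007.

D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 3, 2014.

D. Amelunxen, M. Lotz, and J. Walvin. Effective condition number bounds for convex regularization. *IEEE Transactions on Information Theory*, 66, 2020.

J. Bernstein, A. Farhang, and Y. Yue. Kernel interpolation as a Bayes point machine. arXiv:2110.04274, 2021.

O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

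Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics*, 44, 1991.

Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7, 1973.

L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214, 2000.

T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13, 1967.

R. DeVore and V. Popov. Interpolation of Besov spaces. *Transactions of the AMS*, 305, 1988.

R. Gilad-Bachrach, A. Navot, and N. Tishby. Bayes and Tukey meet at the center point. *COLT*, 2004.

S. Hanneke and A. Kontorovich. Stable sample compression schemes: New applications and an optimal SVM margin bound. *ALT*, 2021.

I. Harel, W. Hoza, G. Vardi, I. Evron, N. Srebro, and D. Soudry. Provable tempered overfitting of minimal nets and typical nets. *NeurIPS*, 2024.

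R. Herbrich, T. Graepel, and C. Campbell. Bayes point machines. *Journal of Machine Learning Research*, 1:245–279, 2001.

R. Herbrich, T. Graepel, and R. Williamson. The structure of version space. Technical Report MSR-TR-2004-63, 2004.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30, 2007.

D. MacKay. Bayesian interpolation. *Neural Computation*, 4, 1992.

N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin, and P. Nakkiran. Benign, tempered, or catastrophic: A taxonomy of overfitting. *NeurIPS*, 2022.

N. Manoj and N. Srebro. Shortest program interpolation learning. *COLT*, 2023.

D. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37, 1999.

M. Opper and O. Winther. Gaussian processes for classification: Mean-field algorithms. *Neural Computation*, 12, 2000.

P. Oswald. *Multilevel Finite Element Approximation*. Teubner, 1994.

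A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

C. Scott and R. Nowak. Minimax-optimal classification with dyadic decision trees. *IEEE Transactions on Information Theory*, 52, 2006.

M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. *Journal of Machine Learning Research*, 3, 2002.
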